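# On the minimal rank of absolutely nonsingular real 3-tensors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A 3-tensor is a three-way array of numbers, and it may represent either a set of data or a bilinear map. We write a real $n\times n\times p$ tensor as a list of slices $T=(A_1;\cdots;A_p)$. Its rank is the least number of rank one tensors with sum $T$. This is the number of components needed to describe the data, or the number of multiplications needed to evaluate the map by a bilinear algorithm.

Atkinson and Stephens [3] and Atkinson and Lloyd [2] bounded the maximal rank over the complex number field, and Sumi, Miyazaki and Sakata [11] carried these bounds over to the real number field. One of their results needs an extra hypothesis: a real $n\times n\times 3$ tensor has rank at most $2n-1$ provided that the span of its slices contains a non-zero singular matrix [11, Theorem 4.5]. Their paper ends with a $4\times4\times3$ tensor, coming from the quaternions, in which every non-trivial combination of the slices is non-singular. Such tensors are now called *absolutely nonsingular*. They exist exactly when $n$ is a multiple of a number $N_p$ of order $2^{p/2}$, and they are used in [9] to produce real tensors of larger than generic rank.

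In this paper we ask whether absolute nonsingularity itself forces a large rank. That is, what is the least rank $\operatorname{min.rank}(n,n,p)$ of an absolutely nonsingular $n\times n\times p$ tensor?

The argument of Fiduccia and Zalcstein [4] gives the lower bound $n+p-1$, which is attained for $p=2$ by the rank formula for pencils [8]. For $p\geq3$ the question does not seem to have been considered, although particular tensors have been studied. The multiplication of quaternions has rank $8$ by Howell and Lafon [6]. Jain [7] recently showed that the three-slice quaternion tensor has rank $7$, and that the octonions have rank between $18$ and $25$. His argument [7, Theorem 2 and Lemma 3] applies to every tensor made from a Hurwitz–Radon family and gives rank at least $3n/2+p-2$. For $p=3$, direct sums of the quaternion tensor give the upper bound $7n/4$.

We show that there are much cheaper examples. In Section 3 we prove that
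$$\operatorname{min.rank}(n,n,p)\leq n+73N_p\qquad\text{whenever }N_p\mid n$$
(Theorem 3.4). So for fixed $p$ the minimal rank is $n+O(1)$. It is also at most $74n$ for every possible $p$, whereas a general tensor has rank at least $pn^2/(2n+p-2)$. In Section 4 we answer the question completely for three slices:
$$\operatorname{min.rank}(n,n,3)=n+2\qquad\text{whenever }4\mid n$$
(Theorem 4.3). Thus the class left out in [11] contains tensors of rank only two more than that of a single non-singular matrix. In Section 5 we prove that $\operatorname{min.rank}(n,n,4)\leq n+4$ whenever $4\mid n$, and that
$$\operatorname{min.rank}(n,n,4)=n+4\qquad\text{if }n\equiv4\pmod 8$$
(Theorem 5.3). We do not decide between $n+3$ and $n+4$ when $8\mid n$, and we do not know whether the term $N_p$ in Theorem 3.4 has the right order in $p$.

## 2. Preliminaries

Tensors and their ranks are always taken over $\mathbb R$.

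**Notation.**

1. For $T=(A_1;\cdots;A_p)$ and $x\in\mathbb R^p$ we put $T(x)=\sum_k x_kA_k$, and we specify a tensor by giving $T(x)$. Thus $\operatorname{rank}T\leq r$ if and only if
$$T(x)=\sum_{h=1}^r\ell_h(x)\,u_hv_h^T$$
for some real linear forms $\ell_h$ and real vectors $u_h,v_h$.
2. $E_n$ is the identity matrix, and $\otimes$ is the Kronecker product. For a matrix $M$, the tensors $M\otimes T(x)$ and $T(x)\otimes M$ have rank at most $\operatorname{rank}M\cdot\operatorname{rank}T$.
3. For real or complex vectors we put $u\wedge v=uv^T-vu^T$.
4. A finite family of vectors in a space of dimension $d$ is *in general position* if every subfamily with at most $d$ members is linearly independent.
5. For $N=1,2,4,8$ we identify $\mathbb R^N$ with the real numbers, complex numbers, quaternions or octonions, and $L(z)$ is the matrix of left multiplication by $z$. We have $L(z)^TL(z)=L(z)L(z)^T=|z|^2E_N$, and $L(z)$ is skew-symmetric if $z$ is purely imaginary.
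6. We put $N_1=1$, $N_2=2$, $N_3=N_4=4$, $N_5=\cdots=N_8=8$ and $N_{p+8}=16N_p$.

**Definition 2.1** (see [9, Section 3]). An $l\times n\times p$ tensor $T$ has *absolutely full column rank* if the matrix $T(x)$ has rank $n$ for every $x\in\mathbb R^p\setminus\{0\}$. If moreover $l=n$, it is *absolutely nonsingular*.

The following is a consequence of the theorems of Hurwitz, Radon and Adams [1]; see [9, Theorem 5.2].

**Theorem 2.2.** *An absolutely nonsingular $n\times n\times p$ tensor exists if and only if $N_p$ divides $n$.*

**Definition 2.3.** If $N_p\mid n$, then $\operatorname{min.rank}(n,n,p)$ is the least rank of an absolutely nonsingular $n\times n\times p$ tensor.

We need two known facts. The first follows from the compactness of the unit sphere.

**Lemma 2.4** ([9, Theorem 3.5]). *The absolutely nonsingular tensors form an open subset of $\mathbb R^{n\times n\times p}$.*

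We use it in two ways. The vectors and linear forms in an expression for an absolutely nonsingular tensor may be moved into general position. Also, if an absolutely nonsingular tensor is a limit of tensors of rank at most $r$, then $\operatorname{min.rank}(n,n,p)\leq r$.

**Lemma 2.5** (cf. [4]). *An $l\times n\times p$ tensor of absolutely full column rank has rank at least $n+p-1$.*

*Proof.* Take an expression with $r$ terms and choose $x\neq0$ at which the first $\min(r,p-1)$ linear forms vanish. Since $T(x)$ has rank $n$, at least $n$ terms remain. ∎

## 3. Minimal rank for an arbitrary number of slices

We first treat $p\leq8$. The tensor is a diagonal tensor plus a correction whose rank is bounded independently of $n$.

**Lemma 3.1.** *If $p\leq8$ and $N_p\mid n$, then $\operatorname{min.rank}(n,n,p)\leq n+(p-1)^2N_p$.*

*Proof.* The case $p=1$ is clear, so let $p\geq2$. Put $N=N_p$ and $n=mN$. Write $x=(x_0,y)$ with $y=(x_1,\ldots,x_{p-1})$. Since $p\leq N$, we may regard $y$ as a purely imaginary element of $\mathbb R^N$. Set
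$$f_x(t)=\sum_{k=0}^{p-1}x_kt^k,\qquad D(x)=\operatorname{Diag}(f_x(1),\ldots,f_x(m)).$$
Take a $(p-1)\times m$ matrix $W$ whose columns are in general position, and define
$$T(x)=D(x)\otimes E_N+W^TW\otimes L(y).$$
The first summand has rank at most $n$. The tensor $L(y)$ has $p-1$ slices of size $N$, so the second summand has rank at most $(p-1)^2N$.

Suppose that $x\neq0$ and $T(x)\xi=0$, where $\xi=(\xi_1,\ldots,\xi_m)$ with $\xi_j\in\mathbb R^N$. If $y=0$, then $T(x)=x_0E_n$ and $\xi=0$. Let $y\neq0$. Since $D(x)\otimes L(y)^T$ is skew-symmetric,
$$0=\xi^T(E_m\otimes L(y)^T)\,T(x)\xi=|y|^2\,|(W\otimes E_N)\xi|^2 .$$
Hence $(W\otimes E_N)\xi=0$, and then also $(D(x)\otimes E_N)\xi=0$. The polynomial $f_x$ has at most $p-1$ roots, so at most $p-1$ of the $\xi_j$ are non-zero. The corresponding columns of $W$ are independent, and therefore $\xi=0$. ∎

To pass from $p$ to $p+8$, we first add eight slices without using any new rank one matrix.

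**Lemma 3.2.** *Let $T(x)=\sum_{h=1}^r\ell_h(x)u_hv_h^T$ be an $n\times n\times p$ tensor, where $r\geq n$ and each of the families $(u_h)$, $(v_h)$ is in general position. Then there are linear forms $g_1,\ldots,g_r$ on $\mathbb R^8$ and a $(p+7)\times n$ matrix $W$ such that*
$$\widetilde T(x,z)=\sum_{h=1}^r\bigl(\ell_h(x)+g_h(z)\bigr)u_hv_h^T$$
*satisfies*
$$\ker W\cap\ker\widetilde T(x,z)=\ker W\cap\ker\widetilde T(x,z)^T=0$$
*for all $x\in\mathbb R^p$ and $z\in\mathbb R^8\setminus\{0\}$.*

*Proof.* Let $\mathcal P$ be the vector space of all $(g_1,\ldots,g_r,W)$. By homogeneity it is enough to consider $z$ in the unit sphere $S^7$.

For $\sigma\subset\{1,\ldots,r\}$ put $d_\sigma=\min(|\sigma|,n)$, and let $\Xi_\sigma$ be the set of unit vectors $\xi$ such that $v_h^T\xi\neq0$ exactly for $h\in\sigma$. If $\Xi_\sigma$ is not empty, general position and $r\geq n$ give
$$\dim\Xi_\sigma=n-1-(r-|\sigma|)\leq d_\sigma-1 .$$

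Fix $(x,z,\xi)\in\mathbb R^p\times S^7\times\Xi_\sigma$. The numbers $g_h(z)$ can be prescribed freely, and the $u_h$ with $h\in\sigma$ span a space of dimension $d_\sigma$. So the equations
$$\widetilde T(x,z)\xi=0,\qquad W\xi=0$$
define an affine subspace of $\mathcal P$ of codimension $d_\sigma+p+7$. The triple $(x,z,\xi)$ varies in a set of dimension at most $p+7+d_\sigma-1$. Hence the union of these subspaces is a semialgebraic set of dimension less than $\dim\mathcal P$.

The same holds for $\widetilde T^T$, with the $u_h$ and $v_h$ exchanged. There are finitely many $\sigma$, so some point of $\mathcal P$ lies outside all these sets. ∎

The block matrix in the next proof is modelled on the classical construction of Hurwitz–Radon families, in which $\Gamma$ is the identity. Lemma 3.2 allows us to take $\Gamma$ of small rank.

**Lemma 3.3.** *If $N_p\mid n$, then*
$$\operatorname{min.rank}(16n,16n,p+8)\leq16\operatorname{min.rank}(n,n,p)+128(p+7).$$

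*Proof.* Let $T$ be absolutely nonsingular of rank $r=\operatorname{min.rank}(n,n,p)$. By Lemma 2.4 we may assume that Lemma 3.2 applies. Take $\widetilde T$ and $W$ as there, put $\Gamma=W^TW$, and define
$$S(x,z)=\begin{pmatrix}\widetilde T(x,z)\otimes E_8&\Gamma\otimes L(z)\\ -\Gamma\otimes L(z)^T&\widetilde T(x,z)^T\otimes E_8\end{pmatrix}.$$
Each diagonal block is a tensor of rank at most $8r$. Each of the other two blocks has rank at most $64(p+7)$. So it suffices to show that $S$ is absolutely nonsingular.

If $z=0$ and $x\neq0$, then $S(x,0)$ is block diagonal with non-singular blocks. Let $z\neq0$, and let $(\xi,\eta)$ be in the kernel of $S(x,z)$. Put $\eta'=(E_n\otimes L(z))\eta$. The first block row, and the second multiplied by $E_n\otimes L(z)$, give
$$(\widetilde T\otimes E_8)\xi=-(\Gamma\otimes E_8)\eta',\qquad(\widetilde T^T\otimes E_8)\eta'=|z|^2(\Gamma\otimes E_8)\xi .$$
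Computing $\eta'^T(\widetilde T\otimes E_8)\xi$ from each of these equations, we find
$$-|(W\otimes E_8)\eta'|^2=|z|^2\,|(W\otimes E_8)\xi|^2 .$$
So both sides vanish. It follows that each of the eight components of $\xi\in\mathbb R^n\otimes\mathbb R^8$ lies in $\ker W\cap\ker\widetilde T$, and each component of $\eta'$ lies in $\ker W\cap\ker\widetilde T^T$. By Lemma 3.2 we get $\xi=\eta'=0$, and hence $\eta=0$. ∎

**Theorem 3.4.** *If $N_p\mid n$, then*
$$n+p-1\leq\operatorname{min.rank}(n,n,p)\leq n+73N_p .$$

*Proof.* The lower bound is Lemma 2.5. Write $p=p_0+8s$ with $1\leq p_0\leq8$. Then $n=16^sn_0$ with $N_{p_0}\mid n_0$. Put
$$c_j=\frac{\operatorname{min.rank}(16^jn_0,16^jn_0,p_0+8j)-16^jn_0}{16^jN_{p_0}} .$$
Lemma 3.1 gives $c_0\leq(p_0-1)^2$, and Lemma 3.3 gives
$$c_{j+1}\leq c_j+\frac{8(p_0+7+8j)}{16^jN_{p_0}} .$$
Summing the series, we obtain
$$c_s\leq(p_0-1)^2+\frac8{N_{p_0}}\left(\frac{16(p_0+7)}{15}+\frac{128}{225}\right).$$
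For $p_0=1,\ldots,8$ the right side is less than $73,42,27,34,30,40,52,66$ respectively. ∎

Tensors of absolutely full column rank are the same as nonsingular bilinear maps $\mathbb R^p\times\mathbb R^n\to\mathbb R^l$. The sizes for which they exist are not known in general, but the following statement does not require this knowledge.

**Corollary 3.5.** *For each $p$ there is a constant $C_p$ such that, whenever an $l\times n\times p$ tensor of absolutely full column rank exists, there is one of rank at most $n+C_p$.*

*Proof.* If $l\geq n+p-1$, take the multiplication of polynomials of degree less than $p$ by polynomials of degree less than $n$. By interpolation its rank is at most $n+p-1$.

Otherwise $c=l-n$ lies in $\{0,\ldots,p-2\}$. Let $n_0$ be the least positive integer congruent to $n$ modulo $N_p$ for which an $(n_0+c)\times n_0\times p$ tensor of absolutely full column rank exists. Such a tensor has rank at most $pn_0$. If $n>n_0$, take its direct sum with a tensor of size $n-n_0$ from Theorem 3.4. In either case we get rank at most $n+(p-1)n_0+73N_p$. For fixed $p$, the number $n_0$ depends only on $c$ and on the residue of $n$, so it takes finitely many values. ∎

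## 4. $\operatorname{min.rank}(n,n,3)$

In Section 3 we paid for the correction with extra rank one terms. In this section we start from a skew-symmetric tensor and obtain the correction as a limit, at no cost in rank. The complex case of the first lemma will be needed in Section 5.

**Lemma 4.1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\nu$ be a positive integer, even if $\mathbb F=\mathbb R$. Then there are real linear forms $\ell_0,\ldots,\ell_\nu$ on $\mathbb R^2$ and vectors $u_h,v_h\in\mathbb F^{2\nu}$ such that $\sum_{h=0}^\nu\ell_h(x)\,u_h\wedge v_h$ is non-singular for every $x\in\mathbb R^2\setminus\{0\}$.*

*Proof.* Put $\ell_h=x_1-hx_2$. Let $g=(x_1^2+x_2^2)^{\nu/2}$ if $\mathbb F=\mathbb R$, and $g=(x_1+\mathrm ix_2)^\nu$ if $\mathbb F=\mathbb C$. By Lagrange interpolation,
$$g=\sum_{h=0}^\nu c_h\prod_{j\neq h}\ell_j$$
with $c_h\in\mathbb F$. No $c_h$ is zero, since $g(h,1)\neq0$. Let $\mathbf 1=(1,\ldots,1)^T$ and
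$$A(x)=\operatorname{Diag}(\ell_1/c_1,\ldots,\ell_\nu/c_\nu)+(\ell_0/c_0)\mathbf 1\mathbf 1^T .$$
Then
$$\det A(x)=\sum_{h=0}^\nu\prod_{j\neq h}\frac{\ell_j}{c_j}=\frac{g(x)}{c_0\cdots c_\nu},$$
which is non-zero for real $x\neq0$. The matrix $\begin{pmatrix}O&A(x)\\-A(x)^T&O\end{pmatrix}$ has the required form, because a term $\ell\,ab^T$ of $A$ contributes $\ell\binom a0\wedge\binom0b$. ∎

**Lemma 4.2.** *Suppose that $\sum_{h=1}^q\ell_h(x)\,u_h\wedge v_h$ is an absolutely nonsingular $n\times n\times p$ tensor, where $q\leq n$ and $2q\geq n+p$. Then*
$$\operatorname{min.rank}(n,n,p+1)\leq2q .$$

*Proof.* Regard the $\ell_h$ as linear forms in $(x,z)\in\mathbb R^p\times\mathbb R$. Perturb them into general position on $\mathbb R^{p+1}$, and perturb the family of all $2q$ vectors $u_h,v_h$ into general position in $\mathbb R^n$. Set
$$T(x,z)=\sum_{h=1}^q\bigl(\ell_h(x,z)\,u_h\wedge v_h+z\,u_hu_h^T\bigr).$$
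If the perturbation is small, then $T(x,0)$ is non-singular for $x\neq0$ by Lemma 2.4.

Let $z\neq0$ and $T(x,z)\xi=0$. From
$$0=\xi^TT(x,z)\xi=z\sum_h(u_h^T\xi)^2$$
we get $u_h^T\xi=0$ for all $h$. Hence
$$0=T(x,z)\xi=\sum_h\ell_h(x,z)(v_h^T\xi)\,u_h .$$
The $u_h$ are independent because $q\leq n$, and at most $p$ of the $\ell_h$ vanish at $(x,z)$. So $v_h^T\xi=0$ for at least $q-p$ indices $h$. Thus $\xi$ is orthogonal to at least $2q-p\geq n$ vectors in general position, and $\xi=0$. This shows that $T$ is absolutely nonsingular.

For $\varepsilon\neq0$ we have
$$\sum_\pm\Bigl(\frac z2\pm\frac{\ell}{2\varepsilon}\Bigr)(u\mp\varepsilon v)(u\pm\varepsilon v)^T=\ell\,u\wedge v+z\,uu^T-\varepsilon^2z\,vv^T .$$
Applying this to each summand and letting $\varepsilon\to0$, we see that $T$ is a limit of tensors of rank at most $2q$. The assertion follows from Lemma 2.4. ∎

**Theorem 4.3.** *If $4\mid n$, then $\operatorname{min.rank}(n,n,3)=n+2$.*

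*Proof.* Lemma 4.1 with $\mathbb F=\mathbb R$ and $\nu=n/2$ gives a tensor to which Lemma 4.2 applies with $p=2$ and $q=n/2+1$. So the minimal rank is at most $n+2$. The opposite inequality is Lemma 2.5. ∎

**Corollary 4.4.** *If $4\mid n$, then every integer from $n+2$ to $3n/2$ is the rank of an absolutely nonsingular $n\times n\times3$ tensor.*

*Proof.* Take an absolutely nonsingular $T$ of rank $n+2$, and an open cube around $T$ consisting of absolutely nonsingular tensors. Strassen [10] proved that, for non-singular $A_1$,
$$\operatorname{rank}(A_1;A_2;A_3)\geq n+\tfrac12\operatorname{rank}(A_2A_1^{-1}A_3-A_3A_1^{-1}A_2).$$
The last matrix is non-singular for a dense set of tensors, so the cube contains a tensor $T'$ of rank at least $3n/2$. Replace the entries of $T$ by those of $T'$, one at a time. We stay in the cube, and each step changes the rank by at most one. ∎

**Corollary 4.5.** *If $l\times n\times3$ tensors of absolutely full column rank exist, then their least rank is $n+2$.*

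*Proof.* By Lemma 2.5 we only need an example. If $l\geq n+2$, use multiplication of polynomials. If $4\mid n$, add zero rows to a tensor from Theorem 4.3.

By Hopf's theorem [5], the existence of a nonsingular bilinear map $\mathbb R^3\times\mathbb R^n\to\mathbb R^l$ implies that $\binom lj$ is even for $l-n<j<3$. So the only remaining case is $l=n+1$ with $4\mid l$. Take an absolutely nonsingular $l\times l\times3$ tensor $\sum_{h=1}^{l+2}\ell_hu_hv_h^T$ and restrict its matrices to the hyperplane $v_1^T\xi=0$. This removes one term and leaves $n+2$. ∎

## 5. $\operatorname{min.rank}(n,n,4)$

To reach four slices by Lemma 4.2, we need a skew-symmetric tensor with three slices and few terms. We get it from a complex version of the same argument.

**Lemma 5.1.** *If $4\mid n$, then there is an absolutely nonsingular $n\times n\times3$ tensor which is a sum of $n/2+2$ real terms of the form $\ell\,u\wedge v$.*

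*Proof.* Put $\nu=n/4$ and apply Lemma 4.1 with $\mathbb F=\mathbb C$. Perturb the $\ell_h$ to real linear forms in $(x,z)\in\mathbb R^3$ in general position, and the $2\nu+2$ vectors $u_h,v_h$ into general position in $\mathbb C^{2\nu}$. Put
$$B(x,z)=\sum_{h=0}^\nu\ell_h(x,z)\,u_h\wedge v_h .$$
By compactness, if the perturbation is small then $B(x,0)$ is still non-singular for real $x\neq0$. On the real vector space $\mathbb C^{2\nu}=\mathbb R^n$ define the skew-symmetric form
$$S(x,z)(\eta,\xi)=\operatorname{Re}\bigl(\eta^TB(x,z)\xi\bigr)+z\sum_{h=0}^\nu\operatorname{Im}\bigl(\overline{u_h^T\eta}\;u_h^T\xi\bigr).$$

Suppose that $(x,z)\neq0$ and that $S(x,z)(\eta,\xi)=0$ for all $\eta$. If $z=0$, then $B(x,0)\xi=0$, so $\xi=0$. If $z\neq0$, the choice $\eta=\mathrm i\xi$ gives $\sum_h|u_h^T\xi|^2=0$. Then the second summand of $S$ vanishes for all $\eta$, and therefore
$$0=B(x,z)\xi=\sum_h\ell_h(x,z)(v_h^T\xi)\,u_h .$$
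The $u_h$ are independent because $\nu+1\leq2\nu$, and at most two of the $\ell_h$ vanish at $(x,z)$. So at least $2\nu$ of the numbers $u_h^T\xi$, $v_h^T\xi$ are zero, and $\xi=0$. Hence $S$ is absolutely nonsingular.

Fix $h$. Let $a,b\in\mathbb R^n$ represent the real and imaginary parts of $\xi\mapsto u_h^T\xi$, and let $c,d$ represent those of $\xi\mapsto v_h^T\xi$. The contribution of $h$ to $S$ has the matrix $\ell_h(a\wedge c-b\wedge d)+z\,a\wedge b$. Now
$$\sum_\pm\Bigl(\frac z2\pm\frac{\ell_h}{2\varepsilon}\Bigr)(a\pm\varepsilon d)\wedge(b\pm\varepsilon c)=\ell_h(a\wedge c-b\wedge d)+z\,a\wedge b+\varepsilon^2z\,d\wedge c .$$
So $S$ is a limit of sums of $2\nu+2$ terms of the required form, and Lemma 2.4 completes the proof. ∎

We turn to the lower bound. Suppose that
$$T(x)=\sum_{h=1}^r\ell_h(x)u_hv_h^T=UD(x)V^T,\qquad r=n+3,$$
is an absolutely nonsingular $n\times n\times4$ tensor. Here $U=(u_1,\ldots,u_r)$, $V=(v_1,\ldots,v_r)$ and $D=\operatorname{Diag}(\ell_1,\ldots,\ell_r)$. By Lemma 2.4 we may assume that each of the three families is in general position.

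We pass to the Gale transforms of $U$ and $V$. Let $a_1,\ldots,a_r\in\mathbb R^3$ be the columns of a matrix whose rows form a basis of $\ker U$, and define $b_1,\ldots,b_r$ in the same way from $V$. A non-zero vector in $\ker U$ has at least $n+1$ non-zero entries, so it has at most two zero entries. Hence the $a_h$ are in general position, and so are the $b_h$. For distinct indices define the signs
$$\alpha(i,j,k)=\operatorname{sgn}\det(a_i,a_j,a_k),\qquad\beta(i,j,k)=\operatorname{sgn}\det(b_i,b_j,b_k),$$
$$\gamma(m,i,j,k)=\operatorname{sgn}\det(\ell_m,\ell_i,\ell_j,\ell_k).$$

**Lemma 5.2.** *In this situation, for any two distinct indices $i$ and $m$,*
$$\sum_{\substack{j<k\\ j,k\notin\{i,m\}}}\gamma(m,i,j,k)\,\alpha(i,j,k)\,\beta(i,m,j)\,\beta(i,m,k)=0 .$$

*Proof.* Consider the two planes
$$X=\{x\in\mathbb R^4\mid\ell_m(x)=1,\ \ell_i(x)=0\},\qquad Y=\{y\in\ker U\mid y_i=0\}.$$
Let $e_m$ be the $m$-th unit vector of $\mathbb R^r$. For $x\in X$ put
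$$w(x)=V^TT(x)^{-1}u_m,\qquad s(x)=e_m-D(x)w(x).$$
Then $Us(x)=0$ and $s_i(x)=0$, so $s$ is a smooth map from $X$ to $Y$.

Since $T$ is absolutely nonsingular and linear in $x$, we have $T(x)^{-1}\to0$ as $|x|\to\infty$. Hence $s_m(x)\to1$. So $s$ maps every large circle in $X$ into the half-plane $y_m>0$, and its winding number on that circle is zero. We now compute this winding number from the zeros of $s$.

Suppose that $s(x)=0$. Then $w_m(x)=1$, and $\ell_h(x)w_h(x)=0$ for each of the $n+2$ indices $h\neq m$. By general position, at most $n-1$ of the $w_h(x)$ and at most three of the $\ell_h(x)$ vanish. So exactly three forms $\ell_i,\ell_j,\ell_k$ vanish at $x$.

Conversely, given $j<k$ outside $\{i,m\}$, let $x$ be the point of $X$ with $\ell_j(x)=\ell_k(x)=0$. Choose $\xi$ with $v_m^T\xi=1$ and $v_h^T\xi=0$ for the $n-1$ indices $h\notin\{i,j,k,m\}$. Then $D(x)V^T\xi=e_m$. So $T(x)\xi=u_m$, $w(x)=V^T\xi$ and $s(x)=0$. Thus the zeros of $s$ correspond bijectively to the terms of our sum.

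At the zero belonging to $j<k$, the vector $w$ is orthogonal to $\ker V$. This means that
$$w_ib_i+w_jb_j+w_kb_k+b_m=0 .$$
By Cramer's rule, $w_jw_k$ is non-zero and has the sign $-\beta(i,m,j)\beta(i,m,k)$. Use $(\ell_j,\ell_k)$ as coordinates on $X$ and $(y_j,y_k)$ as coordinates on $Y$. Since $s_j=-\ell_jw_j$ and $s_k=-\ell_kw_k$, the Jacobian determinant of $s$ at this zero is $w_jw_k$.

We can fix orientations of $X$ and $Y$, independent of $j$ and $k$, for which these coordinate systems have the signs $\gamma(m,i,j,k)$ and $\alpha(i,j,k)$. The index of the zero is then the negative of the corresponding term of the sum. The indices add up to the winding number, which is zero. ∎

**Theorem 5.3.** *If $4\mid n$, then $n+3\leq\operatorname{min.rank}(n,n,4)\leq n+4$. If $n\equiv4\pmod8$, then $\operatorname{min.rank}(n,n,4)=n+4$.*

*Proof.* The lower bound $n+3$ is Lemma 2.5. The upper bound follows from Lemma 5.1 and Lemma 4.2 with $p=3$ and $q=n/2+2$.

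Let $n\equiv4\pmod8$, and suppose that rank $r=n+3$ occurs. The sum in Lemma 5.2 has $M=\binom{n+1}2\equiv2\pmod4$ terms, and half of them are $-1$. So the product of its terms is $-1$.

For a set of indices, let $\alpha$, $\beta$ or $\gamma$ of that set be the value on its elements in increasing order. Write $[i>j]$ for $1$ if $i>j$ and for $0$ otherwise. Counting inversions, we see that sorting the arguments of all four factors multiplies the term of $j<k$ by
$$(-1)^{[m>i]+[i>j]+[i>k]} .$$
The product of these signs over all terms is $1$, because $M$ is even and each index outside $\{i,m\}$ occurs in $n$ pairs. Hence, for all $i\neq m$,
$$\prod_{\substack{J\supset\{i,m\}\\|J|=4}}\Bigl(\gamma(J)\,\alpha(J\setminus\{m\})\prod_{j\in J\setminus\{i,m\}}\beta(J\setminus\{j\})\Bigr)=-1 .\tag{5.4}$$

The numbers $r$ and $d=(r-1)/2$ are both odd. Let $F$ be the set of ordered pairs $(i,m)$ such that $m-i$ is congruent to one of $1,\ldots,d$ modulo $r$. Every unordered pair occurs in $F$ in exactly one order, and every index is the first member of exactly $d$ pairs. Multiply (5.4) over all $(i,m)\in F$. The right side becomes $(-1)^{rd}=-1$. On the left side we count the factors.

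- For a set $J$ of four indices, $\gamma(J)$ occurs once for each pair in $J$, that is, $6$ times.
- For a set $I$ of three indices, $\beta(I)$ occurs once for each pair in $I$ and each $j\notin I$, that is, $3n$ times.
- For a set $I$ of three indices, $\alpha(I)$ occurs once for each $(i,m)\in F$ with $i\in I$ and $m\notin I$, that is, $3d-3$ times.

All these numbers are even, so the left side is $1$. This is a contradiction. ∎

One more application of Lemma 4.2 gives a bound for five slices.

**Proposition 5.5.** *If $8\mid n$, then $n+4\leq\operatorname{min.rank}(n,n,5)\leq n+8$.*

*Proof.* By Theorem 5.3 there is an absolutely nonsingular $\frac n2\times\frac n2\times4$ tensor $A$ of rank at most $n/2+4$. Apply Lemma 4.2 to $\begin{pmatrix}O&A(x)\\-A(x)^T&O\end{pmatrix}$ with $p=4$ and $q=n/2+4$. The lower bound is Lemma 2.5. ∎

We close with an explicit absolutely nonsingular $4\times4\times3$ tensor of rank $6$, to be compared with the example in [11], whose rank is $7$. For $(z,w)\in\mathbb R\times\mathbb C$, let $T(z,w)$ be the following real bilinear form in $(s_1',s_2',\zeta')$ and $(s_1,s_2,\zeta)\in\mathbb R^2\times\mathbb C$:
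$$\begin{aligned}\frac13\sum_{\omega^3=1}\Bigl[&\bigl(z+2\operatorname{Re}(\omega w)\bigr)\bigl(s_1'+\operatorname{Re}(\omega\zeta')\bigr)\bigl(s_1+\operatorname{Re}(\omega\zeta)\bigr)\\&+\bigl(z+\operatorname{Re}(\omega w)\bigr)\bigl(s_2'+2\operatorname{Re}((\mathrm i-1)\omega\zeta')\bigr)\bigl(s_2+\operatorname{Re}((1+\mathrm i)\omega\zeta)\bigr)\Bigr].\end{aligned}$$
It is a sum of six rank one tensors. The block belonging to $s_1,s_2$ is $zE_2$. For $z\neq0$, its Schur complement is the form $\frac1{2z}\operatorname{Re}\bigl(\zeta'(P\bar\zeta+Q\zeta)\bigr)$, where
$$P=(z^2-|w|^2)+\mathrm i(4z^2-|w|^2),\qquad Q=-zw .$$
Therefore
$$4\det T(z,w)=|P|^2-|Q|^2=17z^4-11z^2|w|^2+2|w|^4 ,$$
and by continuity this also holds for $z=0$. Since $11^2<4\cdot17\cdot2$, the determinant is positive for every $(z,w)\neq(0,0)$.

## References

[1] J. F. Adams, Vector fields on spheres, *Ann. of Math.* 75 (1962), 603–632.

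[2] M. D. Atkinson and S. Lloyd, Bounds on the ranks of some 3-tensors, *Linear Algebra Appl.* 31 (1980), 19–31.

[3] M. D. Atkinson and N. M. Stephens, On the maximal multiplicative complexity of a family of bilinear forms, *Linear Algebra Appl.* 27 (1979), 1–8.

[4] C. M. Fiduccia and Y. Zalcstein, Algebras having linear multiplicative complexities, *J. Assoc. Comput. Mach.* 24 (1977), 311–331.

[5] H. Hopf, Ein topologischer Beitrag zur reellen Algebra, *Comment. Math. Helv.* 13 (1940/41), 219–239.

[6] T. D. Howell and J.-C. Lafon, The complexity of the quaternion product, Technical Report TR 75-245, Cornell University, 1975.

[7] H. Jain, Bounds on the real tensor rank of octonion multiplication, arXiv:2608.16649 (2026).

[8] J. Ja'Ja', Optimal evaluation of pairs of bilinear forms, *SIAM J. Comput.* 8 (1979), 443–462.

[9] M. Miyazaki, T. Sumi and T. Sakata, Typical ranks of certain 3-tensors and absolutely full column rank tensors, *Linear Multilinear Algebra* 66 (2018), 193–205; arXiv:1103.0154.

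[10] V. Strassen, Rank and optimal computation of generic tensors, *Linear Algebra Appl.* 52/53 (1983), 645–685.

[11] T. Sumi, M. Miyazaki and T. Sakata, About the maximal rank of 3-tensors over the real and the complex number field, arXiv:0806.4048 (2008).
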